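\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\sc All equilibrium balking strategies for a clearing queueing system in a finite Markovian environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider a clearing system whose arrival and service rates are driven by a Markov chain with $m$ states. Customers see the queue length, but not the chain, and choose to join or balk. Economou and Manou found the threshold and reverse-threshold equilibria for $m=2$. We determine all symmetric equilibria for every $m$, setting aside the degenerate models in which customers are always indifferent. The index of a strategy counts its alternations between joining and balking. We prove that a strategy is an equilibrium of some model with a reversible $m$-state environment if and only if its index is at most $m-1$, and we find the exact worst-case order of the number of equilibria of such models. Without reversibility, the largest possible index is $3$ for three states, whereas four states can produce a continuum of equilibria, each randomizing at infinitely many queue lengths.

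\section{Introduction}

A station that is emptied at every visit of a large vehicle is the standard example of a stochastic clearing system (see Stidham (1974)). Passengers at such a station do not delay one another. Nevertheless, when traffic conditions fluctuate and cannot be seen, the number of waiting passengers is evidence about the time to the next visit. How this evidence should be read depends on the joining rule of the others, so the passengers are involved in a game.

Joining games in queues go back to Naor (1969) and are surveyed by Hassin and Haviv (2003) and Hassin (2016). Several papers treat the queue length as a signal. Kerner (2011) computed equilibrium joining probabilities for the $M/G/1$ queue recursively, one queue length at a time. Manou, Economou and Karaesmen (2014) determined the equilibria of a station with Poisson arrivals and renewal visits. Debo and Veeraraghavan (2014) exhibited non-monotone equilibria when service time and service value are unknown. Recently, Avrachenkov and Yechiali (2026) studied the $M/M/1$ queue in a two-phase environment and obtained threshold structure under a likelihood ratio condition on the stationary distribution.

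The closest work is Economou and Manou (2013), who introduced the model of this paper for an environment with two states. Their main results (Theorems 5.1--5.3 of the arXiv version) list the equilibria within the class of threshold and reverse-threshold strategies. They do not address equilibria outside this class, or larger environments.

Our purpose is to remove both restrictions. We attach to each strategy an index, which counts its alternations between joining and balking and bounds the number of queue lengths at which it randomizes. The strategies of index at most one are exactly those of Economou and Manou. For nondegenerate models, that is, when customers are not always indifferent, we prove the following.
\begin{itemize}
\item In every finite environment, the index of an equilibrium is at most the number of sign alternations of the net benefit under `always join' (Theorem \ref{thm-index}). Equilibria exist, and they are finitely many except for at most one value of the reward-cost ratio (Theorem \ref{thm-tree}).
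\item The equilibria of models with a reversible $m$-state environment are precisely the strategies of index at most $m-1$ (Theorem \ref{thm-rev}). If the net benefit under `always join' has a fixed strict sign from queue length $n^*$ on, such a model has $O((n^*+1)^{\lfloor m/2\rfloor})$ equilibria, and this order is attained (Theorem \ref{thm-count}).
\item For birth-death environments of any size with monotone congestion and service rates, the list of Economou and Manou remains valid and there are no other equilibria (Theorem \ref{thm-bd}).
\item Without reversibility, the largest index is $3$ for $m=3$ and infinite for $m\ge4$, where there can be a continuum of equilibria (Theorems \ref{thm-three} and \ref{thm-four}).
\end{itemize}
The level-by-level recursion follows the idea of Kerner (2011) and Manou, Economou and Karaesmen (2014). We also use two classical ideas: variation diminishing (Karlin (1968)), and the pairing of zeros behind the evenness condition of Gale (1963) and the construction of nonnegative functions in Chebyshev systems (Karlin and Studden (1966)).

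Section 2 sets up the model and defines the index. Section 3 derives the stationary distribution and the net benefit under an arbitrary strategy. Section 4 treats general environments, Section 5 reversible ones and Section 6 non-reversible ones. Section 7 gives the resulting algorithm and comments on social optimization.

\section{The model}

The environment is an irreducible continuous-time Markov chain on $\{1,\ldots,m\}$, $m\ge2$, with generator $Q=(q_{ee'})$ and stationary row vector $\pi$. In state $e$, customers arrive at rate $\lambda_e>0$, and a facility that removes all waiting customers arrives at rate $\mu_e>0$. We put $\Lambda=\diag(\lambda_e)$, $M=\diag(\mu_e)$ and $\rho_e=\lambda_e/\mu_e$. A customer who joins earns $R>0$ and pays $C>0$ per unit of waiting time. Balking yields $0$, and decisions are final.

By first-step analysis, the vector of mean times to the next visit is $w=(M-Q)^{-1}\one$. The net benefit of joining in state $e$ is therefore the $e$th entry of
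\[
u=R\one-Cw .
\]
If the environment is observed, or if nothing is observed, the sign of $u_e$, respectively of $\pi\Lambda u$, gives a dominant strategy. We study the remaining, almost observable, case, in which only the queue length is seen.

A strategy is a sequence $\theta=(\theta_0,\theta_1,\ldots)$, where $\theta_n\in[0,1]$ is the probability of joining at level (queue length) $n$. Its \emph{balking level} is $\bar n=\inf\{n:\theta_n=0\}\le\infty$. Higher levels are never reached, so we identify strategies that agree up to $\bar n$. A level $n<\bar n$ is a \emph{joining level} if $\theta_n=1$ and a \emph{mixing level} otherwise. An \emph{equilibrium} is a strategy that is a best response against itself in steady state.

Following Economou and Manou, $\lceil n\rceil$ joins below level $n$ and balks at $n$. The strategy $\lceil n,x\rceil$ joins below $n$, joins with probability $x$ at $n$ and balks at $n+1$. The strategy $\lfloor0,x\rfloor$ joins with probability $x$ at level $0$ and joins at all other levels. `Always join' is $\lceil\infty\rceil$.

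\begin{defn}
For a real sequence $b=(b_k)$, let $S(b)$ be the supremum of the integers $r$ for which there are $k_0<\cdots<k_r$ and $\epsilon\in\{1,-1\}$ with
\begin{equation}\label{alt}
\epsilon(-1)^ib_{k_i}\ge0,\qquad 0\le i\le r .
\end{equation}
The index of a strategy is $\ind(\theta)=S((\chi_n)_{n\le\bar n})$, where $\chi_n$ equals $1$, $0$ and $-1$ at joining, mixing and balking levels respectively.
\end{defn}

The index is infinite if there are infinitely many mixing levels. Otherwise it is the sum of the following contributions of the maximal runs of consecutive mixing levels.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Run of length $k\ge0$ & Contribution\\ \hline
Initial (no joining level precedes it) & $k$\\
Interior (between two joining levels) & $2\lceil k/2\rceil$\\
Final (between a joining level and $\bar n<\infty$) & $2\lfloor k/2\rfloor+1$\\ \hline
\end{tabular}

\smallskip
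Table 1: Computation of the index
\end{center}
In particular, $\theta$ has at most $\ind(\theta)$ mixing levels. The strategies of index at most one are
\begin{equation}\label{list}
\lceil\infty\rceil,\quad \lceil n\rceil,\quad \lceil n,x\rceil,\quad \lfloor0,x\rfloor\qquad(n\ge0,\ 0<x<1).
\end{equation}

\section{The almost observable case: Preliminaries}

\subsection{Stationary distributions}

We define
\[
A=\Lambda^{-1}(M-Q),\qquad T(x)=(A+xI)^{-1},\qquad P=T(1),\qquad \alpha=\pi M .
\]
The matrix $A$ is irreducible, with nonpositive off-diagonal entries and positive row sums $1/\rho_e$. Hence $T(x)$ exists and has positive entries for $x\ge0$. These matrices commute, the row sums of $P$ are less than one, and
\begin{equation}\label{res}
T(x)=\sum_{j\ge0}(1-x)^jP^{j+1},\qquad T(x)-T(y)=(y-x)T(x)T(y)
\end{equation}
for $x,y\in[0,1]$, with $0^0=1$.

\begin{prop}\label{prop-stat}
Under a strategy $\theta$, the row vector $p_n$ of stationary probabilities of level $n$ satisfies
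\[
p_n\Lambda=\theta_0\cdots\theta_{n-1}\,\alpha T(\theta_0)\cdots T(\theta_n).
\]
\end{prop}

\begin{proof}
Clearings occur at rate at least $\min_e\mu_e$, so there is a unique stationary distribution. Since $\sum_np_n=\pi$, the balance equations are $p_0(M-Q+\theta_0\Lambda)=\pi M$ and $p_n(M-Q+\theta_n\Lambda)=\theta_{n-1}p_{n-1}\Lambda$ for $n\ge1$. Now use $M-Q+x\Lambda=\Lambda(A+xI)$.
\end{proof}

\subsection{Expected net benefit functions}

A customer who sees a level $n\le\bar n$ and joins has expected net benefit $p_n\Lambda u/p_n\Lambda\one$. This has the sign of
\[
U_n=\alpha T(\theta_0)\cdots T(\theta_n)u ,
\]
an expression that makes sense for all $n$. Thus $\theta$ is an equilibrium if and only if
\begin{equation}\label{eq}
U_n\ge0\text{ at joining levels},\quad U_n=0\text{ at mixing levels},\quad U_{\bar n}\le0\text{ if }\bar n<\infty .
\end{equation}
Under `always join', $U_n$ becomes $f_n=\alpha P^{n+1}u$. If $f\equiv0$, then $U\equiv0$ by \eqref{res} and every strategy is an equilibrium. We call such a model \emph{degenerate}. For given rates, this happens for at most one value of $R/C$. We put
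\[
\sigma=S(f),\qquad n^*=\inf\{n:\ f_k>0\text{ for all }k\ge n,\text{ or }f_k<0\text{ for all }k\ge n\}.
\]

\begin{prop}\label{prop-vd}
For every strategy, $S(U)\le\sigma$. If $n^*<\infty$, then $U_n$ has the strict sign of $f_{n^*}$ for all $n\ge n^*$.
\end{prop}

\begin{proof}
Let $b^{(0)}=f$, and obtain $b^{(n+1)}$ from $b^{(n)}$ by the operation
\begin{equation}\label{op}
b'_k=b_k\quad(k<n),\qquad b'_k=\sum_{j\ge k}t^{j-k}b_j\quad(k\ge n),\qquad t=1-\theta_n .
\end{equation}
By \eqref{res} and induction, $b^{(n)}_k=U_k$ for $k<n$, and $b^{(n)}_k=\alpha T(\theta_0)\cdots T(\theta_{n-1})P^{k-n+1}u$ for $k\ge n$. The operation preserves a common strict sign of the terms with $k\ge n^*$, which proves the second claim.

For the first claim it suffices to show that $S(b')\le S(b)$. Let $b'$ satisfy \eqref{alt}, and put $\epsilon_i=\epsilon(-1)^i$. If $k_i\ge n$ and $i<r$, then
\[
\epsilon_i\sum_{k_i\le j<k_{i+1}}t^{j-k_i}b_j=\epsilon_ib'_{k_i}+t^{k_{i+1}-k_i}\epsilon_{i+1}b'_{k_{i+1}}\ge0 ,
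\]
so $\epsilon_ib_{j_i}\ge0$ for some $j_i\in[k_i,k_{i+1})$. If $k_r\ge n$, then likewise $\epsilon_rb_{j_r}\ge0$ for some $j_r\ge k_r$. If $k_i<n$, take $j_i=k_i$. Then $b$ satisfies \eqref{alt} at $j_0<\cdots<j_r$.
\end{proof}

We will use the following classical fact (P\'olya and Szeg\H o (1976), Part V). If $a_j$ are distinct reals and $\sum_jd_j=r+1$, then a nontrivial real combination $g$ of the functions $s^le^{-a_js}$, $0\le l<d_j$, has at most $r$ real zeros, counted with multiplicity. It follows that
\begin{equation}\label{cheb}
S(g(0),g(1),\ldots)\le r .
\end{equation}
Indeed, the determinant of these functions at $r+1$ increasing points never vanishes, so it has constant sign. For $k_0<\cdots<k_{r+1}$, cofactor expansion then gives $\sum_i(-1)^iD_ig(k_i)=0$ with all $D_i>0$. An alternation at these points would force $r+2$ zeros.

\subsection{Models with prescribed net benefit}

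All our examples come from the next lemma.

\begin{lem}\label{lem-real}
Let $-L$ be an irreducible $m\times m$ generator. Suppose that $L$ is a normal matrix with distinct eigenvalues $b_1=0,b_2,\ldots,b_m$ and eigenvectors $v_j$ whose first entries equal $1$. Let $q>0$ and $a_j=q(1+b_j)$. Let $c_1,\ldots,c_m$ be numbers, not all zero, with $c_l=\bar c_j$ whenever $b_l=\bar b_j$. Then there is a nondegenerate model, whose environment has the transition graph of $-L$, such that, up to a positive constant factor,
\begin{equation}\label{modes}
U_n=\sum_{j=1}^mc_j\prod_{i=0}^n\frac1{a_j+\theta_i}\qquad\text{for all $\theta$ and $n$.}
\end{equation}
\end{lem}

\begin{proof}
Let $D=\diag(1+\varepsilon,1,\ldots,1)$ and $A=q(I+D^{-1}LD)$, so that $AD^{-1}v_j=a_jD^{-1}v_j$. With $\mathbf e_1$ the first unit vector, $\kappa=A\one=q(\one+\varepsilon D^{-1}L\mathbf e_1)$ is positive for small $\varepsilon>0$. Let $\nu$ be the stationary distribution of the generator $\diag(\kappa)-A$, and let $y=\nu D^{-1}$. The equation $\nu A=\nu\diag(\kappa)$ reads
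\[
yL=\varepsilon\,y\diag(D^{-1}L\mathbf e_1).
\]
Normality gives $L^\top v_j=\bar b_jv_j$. In particular $L^\top\one=0$, so $y\to\one^\top/m$ as $\varepsilon\to0$. Hence $b_j\,yv_j/\varepsilon\to\bar b_j/m$. Since also $yv_1>0$, we can fix $\varepsilon$ so that $yv_j\ne0$ for all $j$.

The vector $v=\sum_jc_jD^{-1}v_j/(a_j\,yv_j)$ is real. Choose $\gamma>0$ such that $\kappa-\gamma Av$ is positive, and set
\[
\lambda_e=\frac1{(\kappa-\gamma Av)_e},\quad \mu_e=\lambda_e\kappa_e,\quad Q=\Lambda(\diag(\kappa)-A),\quad R=C=1 .
\]
Then $M-Q=\Lambda A$ and $w=\one-\gamma v$, so $u=\gamma v$. Moreover, $\pi\Lambda$ is proportional to $\nu$, so $\alpha$ is a positive multiple of $\nu A$. This gives \eqref{modes}. Since the $a_j$ are distinct, $f\not\equiv0$.
\end{proof}

The lemma applies to irreducible circulant generators with distinct eigenvalues. It also applies to the birth-death generator with all rates equal to one, which we call the \emph{path generator}. The latter is symmetric, and by the three-term recurrence each of its eigenvectors is determined by its first entry.

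\section{General environments: Equilibrium strategies}

Given $\theta_0,\ldots,\theta_{n-1}>0$, let
\[
\psi_n(x)=\alpha T(\theta_0)\cdots T(\theta_{n-1})T(x)u .
\]
Let $\mathcal B_n$ consist of the zeros of $\psi_n$ in $(0,1)$, together with $0$ if $\psi_n(0)\le0$ and $1$ if $\psi_n(1)\ge0$. For later use we note that, by \eqref{res},
\begin{equation}\label{pair}
\theta_n\ne\theta_{n+1}\ \text{ and }\ \psi_n(\theta_n)=\psi_n(\theta_{n+1})=0\quad\Longrightarrow\quad U_n=U_{n+1}=0 .
\end{equation}
Let $\ell$ be the left Perron vector of $P$, and put $V^*=\ell w/\ell\one$.

\begin{thm}\label{thm-tree}
In a nondegenerate model the following hold.
\begin{enumerate}
\item[(i)] A strategy is an equilibrium if and only if $\theta_n\in\mathcal B_n$ for all $n\le\bar n$. Each $\mathcal B_n$ is nonempty and has at most $m-1$ points in $(0,1)$. In particular, every initial segment chosen in this way extends to an equilibrium.
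\item[(ii)] If $n^*<\infty$, there are finitely many equilibria. If $f_{n^*}<0$, all of them have $\bar n\le n^*$. If $f_{n^*}>0$, all of them join at every reachable level $n\ge n^*$.
\item[(iii)] If $R/C\ne V^*$, there is an $n$ for which all entries of $P^{n+1}u$ have the same strict sign, and $n^*\le n$.
\end{enumerate}
\end{thm}

\begin{proof}
The equivalence in (i) restates \eqref{eq}. If $0,1\notin\mathcal B_n$, then $\psi_n(0)>0>\psi_n(1)$, so $\psi_n$ has a zero in $(0,1)$. By Cramer's rule, $\psi_n$ is rational with numerator of degree at most $m-1$. If it vanished identically, its expansion at infinity would give $\alpha T(\theta_0)\cdots T(\theta_{n-1})p(A)u=0$ for every polynomial $p$. Since $P^{k+1}\prod_{i<n}(A+\theta_iI)$ is a polynomial in $A$, we would get $f\equiv0$. This proves (i).

Part (ii) follows from (i) and Proposition \ref{prop-vd}. In (iii) we have $\ell u\ne0$. By the Perron--Frobenius theorem, positive multiples of $P^nu$ converge to $\ell u$ times a positive vector. Finally, multiplication by $P$ or by $\alpha$ preserves a common strict sign.
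\end{proof}

\begin{thm}\label{thm-index}
Every equilibrium satisfies $\ind(\theta)\le\sigma$.
\end{thm}

\begin{proof}
By \eqref{eq}, every alternation \eqref{alt} of $(\chi_n)$ is an alternation of $(U_n)$. Apply Proposition \ref{prop-vd}.
\end{proof}

\begin{remark}\rm
Theorem \ref{thm-index} does not need the Markov property. Consider jointly stationary streams of arrivals and visits. Let $J<\infty$ be the number of arrivals between a typical arrival and the preceding visit, and let $W$, with $E[W]<\infty$, be the time to the next visit. Put $f_k=E[(R-CW);J=k]$. Given $J=k$, level $n$ is seen with probability
\[
\theta_0\cdots\theta_{n-1}\sum_{j_0+\cdots+j_n=k-n}\ \prod_{i=0}^n(1-\theta_i)^{j_i}.
\]
So the net benefits at levels $n\le\bar n$ again arise, up to positive factors, from $f$ by the operations \eqref{op}, and the same proof applies.
\end{remark}

\section{Reversible environments: Equilibrium strategies}

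The environment is reversible if $\pi_eq_{ee'}=\pi_{e'}q_{e'e}$ for all $e,e'$. This includes all birth-death chains, and hence all two-state chains.

\subsection{The form of the equilibria}

\begin{thm}\label{thm-rev}
\begin{enumerate}
\item[(i)] In a nondegenerate model with a reversible $m$-state environment, $n^*<\infty$ and every equilibrium has index at most $m-1$. In particular, it has at most $m-1$ mixing levels.
\item[(ii)] Conversely, every strategy of index at most $m-1$ is an equilibrium of some nondegenerate model with an $m$-state birth-death environment.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The matrix $\diag(\pi)\Lambda A$ is symmetric, so $A$ is self-adjoint for the weights $\pi_e\lambda_e$. Its eigenvalues $a_j$ are therefore real, and they are positive by diagonal dominance. Thus $f_n$ is a nontrivial combination of at most $m$ sequences $(1+a_j)^{-n}$, and $\sigma\le m-1$ by \eqref{cheb}. This gives $n^*<\infty$, and Theorem \ref{thm-index} gives the bound.

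(ii) Let $r=\ind(\theta)\le m-1$. Form a set $Z$ from the mixing levels, the joining level that follows each interior run of odd length, and $\bar n$ if there is a final run of even (possibly zero) length. By Table 1, $|Z|=r$. Between two joining levels outside $Z$ there is an even number of elements of $Z$. If $\bar n$ is finite and outside $Z$, there is an odd number of them between any such joining level and $\bar n$.

Apply Lemma \ref{lem-real} to the path generator, with $q=1$ and $c_j=0$ for $j>r+1$. Choose $(c_1,\ldots,c_{r+1})\ne0$ so that \eqref{modes} vanishes on $Z$. By Proposition \ref{prop-vd} and \eqref{cheb}, $S(U)\le r$. For $n<n'$ outside $Z$ we must then have
\[
(-1)^{|Z\cap(n,n')|}\,U_nU_{n'}>0 ,
\]
since otherwise $U$ would alternate on the $r+2$ points of $Z\cup\{n,n'\}$. Hence $U$ has one strict sign at the joining levels outside $Z$, and the opposite sign at $\bar n$ if $\bar n$ is finite and outside $Z$. Replacing $c$ by $-c$ if necessary, we obtain \eqref{eq}.
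\end{proof}

\subsection{The number of equilibria}

\begin{thm}\label{thm-count}
For each $m\ge2$ there are constants $\gamma_m,\Gamma_m>0$ with the following properties. Every nondegenerate model with a reversible $m$-state environment has at most $\Gamma_m(n^*+1)^{\lfloor m/2\rfloor}$ equilibria. There are nondegenerate $m$-state birth-death models with arbitrarily large $n^*$ that have at least $\gamma_m(n^*+1)^{\lfloor m/2\rfloor}$ equilibria.
\end{thm}

\begin{proof}
\emph{Upper bound.} The mixing levels and the balking level of an equilibrium are determined by the lengths of its runs, the positions of its nonempty interior runs, and the position of its final run, if any. The number of choices for the lengths is bounded in terms of $m$. A nonempty interior run contributes at least $2$ to the index, and a final run at least $1$. So at most $\lfloor m/2\rfloor$ positions have to be chosen, all in $\{0,\ldots,n^*\}$. By Theorem \ref{thm-tree}(i), each choice carries at most $(m-1)^{m-1}$ equilibria.

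\emph{Lower bound, step 1: a continuous limit.} Let $a_1<\cdots<a_m$ be the numbers $1+b_j$ for the path generator, and let $k=\lfloor(m-1)/2\rfloor$. For $K>0$ put
\[
G_i(s)=\sum_jc_je^{-a_js}\Big[\Big(1+\frac{a_j}K\Big)\Big(1+\frac{a_j}{2K}\Big)\Big]^{-i},\qquad0\le i\le k ,
\]
so that
\begin{equation}\label{ode}
G_{i-1}=G_i-\frac3{2K}G_i'+\frac1{2K^2}G_i'' .
\end{equation}
Choose a unit vector $c=c(K)$ satisfying the following $m-1$ linear conditions: $G_i(i)=G_i'(i)=0$ for $1\le i\le k$, and $G_k(k+1)=0$ if $m$ is even.

Along a sequence $K\to\infty$ the vectors $c(K)$ converge, and all the $G_i$ converge, coefficient by coefficient, to one nonzero function $G$. The prescribed zeros exhaust the $m-1$ zeros that $G$ can have. So $1,\ldots,k$ are exactly double zeros, $k+1$ is a simple zero if $m$ is even, there are no others, and no coefficient of $G$ vanishes. We may assume that $G(0)>0$. Fix $\delta\in(0,1/4)$ such that $G''>0$ on $[i-\delta,i+\delta]$ for $1\le i\le k$ and, if $m$ is even, $\int_{k+1-2\delta}^\infty G<0$.

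Let $I_i=[i+\delta,i+1]$ for $i<k$. Let $I_k=[k+\delta,\infty)$ if $m$ is odd and $I_k=[k+\delta,k+1-\delta]$ if $m$ is even. In $I_0$, replace the left endpoint by $0$. For large $K$ in our sequence, $c_1\ne0$ and:
\begin{enumerate}
\item[(a)] $G_i''>0$ on $[i-\delta,i+\delta]$, for $1\le i\le k$;
\item[(b)] $G_i>0$ on $I_i$, for $0\le i\le k$, and $c_1>0$ if $m$ is odd;
\item[(c)] if $m$ is even, $\int_s^\infty G_k<0$ for $s\in[k+1-2\delta,k+1-\delta]$;
\item[(d)] $\Psi_i(x)=\int_0^\infty e^{-xs}G_{i-1}(i+s)\,ds$ has simple zeros at $K$ and $2K$, for $1\le i\le k$.
\end{enumerate}
Indeed, (a) and (c) follow from convergence. So does (b), where the term $j=1$ dominates at infinity, except for the positivity of $G_{i-1}$ on $[i-\delta,i]$ for $1\le i\le k$. On that interval $G_i\ge0$, $G_i'\le0$ and $G_i''>0$, so \eqref{ode} applies. For (d), \eqref{ode} and integration by parts give
\[
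\Psi_i(x)=\Big(1-\frac xK\Big)\Big(1-\frac x{2K}\Big)x^{-3}\int_0^\infty xe^{-xs}G_i''(i+s)\,ds ,
\]
and for $x\in\{K,2K\}$ the integral tends to $G''(i)>0$. We now fix such $K$ and $c$.

\emph{Step 2: discretization.} Take the model of Lemma \ref{lem-real} with these $c_j$ and a small $q$; its eigenvalues are $qa_j$. Let $s_1,\ldots,s_k$ be any multiples of $q$ with $|s_i-i|<\eta$, where $\eta$ is small. Consider a strategy in which the $(s_i/q)$th joining level is followed by a pair of mixing levels, with probabilities $qx_i$ and $qy_i$. At the $(s/q)$th joining level, if $i$ pairs precede it, $U$ is a positive multiple of
\[
\tilde G_i(s)=\sum_jc_j(1+qa_j)^{-s/q}\prod_{l=1}^i\Big[\Big(1+\frac{a_j}{x_l}\Big)\Big(1+\frac{a_j}{y_l}\Big)\Big]^{-1}.
\]
Let $\tilde\Psi_i(x)$ be obtained by dividing the $j$th term of $\tilde G_{i-1}(s_i)$ by $a_j+x$. By \eqref{pair}, $U$ vanishes on the $i$th pair if $x_i$ and $y_i$ are distinct zeros of $\tilde\Psi_i$. By (d) and induction on $i$, such zeros exist for small $q$ and $\eta$, with $x_i\to K$ and $y_i\to2K$ as $q,\eta\to0$, uniformly in the choice of the $s_l$. The coefficients and exponents of $\tilde G_i$ then tend to those of $G_i$, and $qx_i,qy_i\in(0,1)$.

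If $g_j$ is the $j$th term of $\tilde G_i(s_i)$, the vanishing of $U$ on the $i$th pair means that $\sum_jg_j(1+a_j/y_i)=\sum_jg_j=0$. Hence $\tilde G_i(s_i-q)=\tilde G_i(s_i)=0$. By (a), $\tilde G_i$ is strictly convex on $[i-\delta,i+\delta]$, so it is positive on $(s_i,i+\delta]$. By (b), $U$ is positive at the remaining joining levels as well, up to the right end of $I_k$.

For odd $m$, we let the strategy join forever after the last pair, and \eqref{eq} holds. For even $m$, we put the balking level right after the $(s/q)$th joining level, where $s$ is any multiple of $q$ in the interval of (c). There $U$ is a positive multiple of the sum obtained by dividing the $j$th term of $\tilde G_k(s)$ by $a_j$. This sum is close to $\int_s^\infty G_k<0$, so \eqref{eq} holds again.

With $\eta$ fixed and $q\to0$, we have chosen $\lfloor m/2\rfloor$ positions freely, each from at least a constant times $1/q$ values. Finally, $f_n$ is a positive multiple of $\tilde G_0((n+1)q)$ and $c_1\ne0$, so $n^*=O(1/q)$. The upper bound forces $n^*\to\infty$.
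\end{proof}

\subsection{Monotone birth-death environments}

We next give conditions on the rates under which only the strategies \eqref{list} occur, whatever $m$ is. As in Economou and Manou (2013), we write
\[
F(n,x)=\alpha P^nT(x)u=\sum_{k\ge n}(1-x)^{k-n}f_k .
\]

\begin{lem}\label{lem-mlr}
Suppose that the environment is birth-death, $\rho_1\le\cdots\le\rho_m$ and $\rho_1<\rho_m$. Let $s_k=P^k\one$. Then $r_k(e)=s_{k+1}(e)/s_k(e)$ is strictly increasing in $e$ for every $k\ge0$.
\end{lem}

\begin{proof}
The function $r_{-1}(e)=\rho_e/(1+\rho_e)$ is nondecreasing and not constant. Assume the same of $r_{k-1}$. Put $J(0)=J(m)=0$ and
\[
J(e)=\pi_eq_{e,e+1}s_k(e)s_k(e+1)\,[r_k(e+1)-r_k(e)],\qquad 1\le e<m .
\]
Detailed balance, $Q=M-\Lambda A$ and $As_k=s_{k-1}-s_k$ give
\begin{align*}
J(e)-J(e-1)&=\pi_e[s_k(e)(Qs_{k+1})(e)-s_{k+1}(e)(Qs_k)(e)]\\
&=\pi_e\lambda_es_k(e)s_{k-1}(e)\,[r_k(e)-r_{k-1}(e)].
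\end{align*}
If $J$ attains its minimum at some $e$ with $1\le e<m$, then $J(e)\le0$ and
\[
r_k(e)\le r_{k-1}(e)\le r_{k-1}(e+1)\le r_k(e+1)\le r_k(e).
\]
Equality holds throughout, so $J(e\pm1)=J(e)$. Repeating the argument gives $J\equiv0$, which makes $r_{k-1}=r_k$ constant, a contradiction. Hence $J(e)>0$ for $1\le e<m$.
\end{proof}

\begin{thm}\label{thm-bd}
Consider a nondegenerate model satisfying the assumptions of Lemma \ref{lem-mlr}, and let $g_e=R\mu_e-C$. The equilibria among all strategies are as follows.
\begin{description}
\item[Case A:] No negative $g_e$ precedes a positive one (for example, $\mu_1\ge\cdots\ge\mu_m$).

If all $f_n$ are positive, the only equilibrium is $\lceil\infty\rceil$. Otherwise $n_U=\min\{n:f_n<0\}$ and $n_L=\min\{n:F(n,0)\le0\}$ are finite. The equilibria are then $\lceil n\rceil$ for $n_L\le n\le n_U$, and $\lceil n,x_n\rceil$ for each $n$ with $F(n,0)<0<f_n$, where $x_n$ is the unique zero of $F(n,\cdot)$ in $(0,1)$.
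\item[Case B:] No positive $g_e$ precedes a negative one (for example, $\mu_1\le\cdots\le\mu_m$).

The equilibrium is unique. It is $\lceil\infty\rceil$ if $f_0\ge0$, and $\lceil0\rceil$ if $F(0,0)\le0$. If $f_0<0<F(0,0)$, it is $\lfloor0,x_0\rfloor$, where $x_0$ is the unique zero of $F(0,\cdot)$ in $(0,1)$.
\end{description}
\end{thm}

\begin{proof}
We have $\alpha=\pi\Lambda A$ and $Au=\Lambda^{-1}g$, so self-adjointness gives $f_k=\sum_e\pi_eg_es_{k+1}(e)$. In particular $g\ne0$, and for any $c$,
\[
f_{k+1}-cf_k=\sum_e\pi_es_{k+1}(e)\,g_e\,[r_{k+1}(e)-c].
\]
By Lemma \ref{lem-mlr}, we can choose $c>0$ so that the right side is negative in Case A and positive in Case B. Thus $f_k\le0$ implies $f_{k+1}<0$ in Case A, and $f_k\ge0$ implies $f_{k+1}>0$ in Case B. In both cases $\sigma\le1$, so every equilibrium appears in \eqref{list}.

Case A: If all $f_n$ are positive, apply Theorem \ref{thm-tree}(ii). Otherwise that theorem gives $\bar n\le n_U$. For $n\le n_U$, the strategy $\lceil n\rceil$ is an equilibrium exactly when $F(n,0)\le0$. This means $n\ge n_L$, since $F(n,0)$ is nonincreasing for $n\le n_U$. For $n<n_U$, by \eqref{res}, the strategy $\lceil n,x\rceil$ is an equilibrium exactly when $F(n,x)=0$ and $F(n,0)\le0$. The function
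\[
(1-x)^{n-n_U}F(n,x)=\sum_{k\ge n}(1-x)^{k-n_U}f_k
\]
is strictly increasing on $[0,1)$. It is negative if $f_n=0$, and it tends to $+\infty$ as $x\to1$ if $f_n>0$. This gives the stated list.

Case B: If $f_0\ge0$, then $F(0,x)>0$ for $x<1$ and $U_n>0$ for $n\ge1$, which leaves only $\lceil\infty\rceil$. If all $f_k$ are negative, only $\lceil0\rceil$ is left. Otherwise, let $l\ge1$ be the first index with $f_l\ge0$. Then $(1-x)^{-l}F(0,x)$ decreases strictly to $-\infty$ on $[0,1)$. Hence $\mathcal B_0=\{0\}$ if $F(0,0)\le0$, and $\mathcal B_0=\{x_0\}$ if $F(0,0)>0$. In the latter case $\lceil0,x_0\rceil$ has $U_1=F(0,0)/x_0>0$, so only $\lfloor0,x_0\rfloor$ remains in \eqref{list}. In each case the remaining strategy is an equilibrium, because one exists.
\end{proof}

For $m=2$ and $\rho_1\ne\rho_2$, one of the two cases always applies after relabeling the states. If $\rho_1=\rho_2$, then $\alpha$ is a left eigenvector of $A$, so $f$ is geometric and Theorem \ref{thm-tree}(ii) applies with $n^*=0$ unless the model is degenerate. Thus the nondegenerate two-state model has no equilibria beyond those found by Economou and Manou.

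\section{Non-reversible environments: Equilibrium strategies}

By \eqref{cheb}, the bound $m-1$ holds in every nondegenerate model for which $A$ has real spectrum. To study complex eigenvalues, suppose that $U_n$ involves only a real eigenvalue $a>0$ and a pair $a+d$, $a+\bar d$ with $\im d>0$. Then $U_n$ is a positive multiple of
\begin{equation}\label{spiral}
X_n=c+\re(z\zeta_n),\qquad \zeta_n=\prod_{i=0}^n\frac1{1+\tau_id},\qquad \tau_i=\frac1{a+\theta_i},
\end{equation}
for constants $c\in\mathbb R$ and $z\in\mathbb C$. So \eqref{eq} says that the points $\zeta_n$, $n<\bar n$, lie in a closed half-plane, and that they lie on its boundary at the mixing levels.

\subsection{Three states}

\begin{lem}\label{lem-spiral}
In \eqref{spiral}, let $\re d>0$ and $z\ne0$. If $X_{n-1}\ge0$, $X_n=0$ and $X_{n+1}\ge0$ for some $n\ge1$, then $X_k>0$ for all $k\ge n+2$.
\end{lem}

\begin{proof}
Put $z_k=z\zeta_k$, $\delta=\arg d\in(0,\pi/2)$ and $\beta_k=\arg(1+\tau_kd)\in(0,\delta)$. By the law of sines,
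\begin{equation}\label{sines}
\frac{|z_{k-1}|}{|z_k|}=\frac{\sin\delta}{\sin(\delta-\beta_k)}=\exp\int_0^{\beta_k}\cot(\delta-s)\,ds\ge e^{\beta_k\cot\delta}.
\end{equation}
Also $X_{k-1}-X_k=\tau_k\re(dz_k)$. Choose arguments $\phi_k$ of $dz_k$ with $\phi_k=\phi_{k-1}-\beta_k$. Since $\re(dz_n)\ge0\ge\re(dz_{n+1})$, we may take $\phi_n=-\pi/2+\xi$ with $0\le\xi\le\beta_{n+1}$. Then
\[
c=-\re z_n=|z_n|\sin(\delta-\xi)\ge|z_n|\sin(\delta-\beta_{n+1})=|z_{n+1}|\sin\delta .
\]
Let $k\ge n+2$. If $\phi_k>-3\pi/2$, then $\re(dz_j)<0$ for $n+2\le j\le k$, so $X_k>X_{n+1}\ge0$. Otherwise $\phi_{n+1}-\phi_k>\pi-\delta>1$, and \eqref{sines} gives
\[
|z_k|\le|z_{n+1}|e^{-\cot\delta}<|z_{n+1}|(1+\cot^2\delta)^{-1/2}=|z_{n+1}|\sin\delta\le c .
\]
Again $X_k>0$.
\end{proof}

\begin{thm}\label{thm-three}
In a nondegenerate model with $m=3$, every equilibrium has index at most $3$. Some such model has an equilibrium of index $3$.
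\end{thm}

\begin{proof}
We may assume that $A$ has a non-real eigenvalue. Its real eigenvalue $a$ is then the Perron eigenvalue, so \eqref{spiral} holds with $\re d>0$. If $z=0$, then $\sigma=0$, so let $z\ne0$.

If an equilibrium has no mixing level $n$ with $1\le n\le\bar n-2$, it can mix only at $0$ and $\bar n-1$, and its index is at most $2$. Otherwise, let $n$ be the first such level. By Lemma \ref{lem-spiral}, all levels from $n+2$ on are joining levels. The mixing levels lie in $\{0,n,n+1\}$, and Table 1 gives index at most $3$.

For the example, let $-L$ be the generator of the directed $3$-cycle with unit rates. In Lemma \ref{lem-real} we then have $a=q$ and $d=qb$, where $b=(3+\mathrm i\sqrt3)/2$. A joining level has $1+\tau d=\omega=1+hb$, with $h=q/(1+q)$. For $j\ge1$, $\im(1+\omega+\cdots+\omega^j)$ is a nonzero polynomial in $h$. Choose $q$ so that none of these polynomials vanishes.

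Take $\theta_0\in(0,1)$ and, at first, $\theta_k=1$ for $k\ge1$. The points $\zeta_k=\zeta_0\omega^{-k}$ spiral into $0$. Their convex hull is a polygon with $0$ in its interior and $\zeta_0$ as a vertex. Take an edge $[\zeta_0,\zeta_n]$ that does not contain $\zeta_1$. By Lemma \ref{lem-spiral}, the indices $k\ge1$ of the points on this edge are at most two, and consecutive. But $\zeta_0,\zeta_j,\zeta_{j+1}$ are never collinear, because
\[
\frac{\zeta_0-\zeta_{j+1}}{\zeta_j-\zeta_{j+1}}=1+\omega+\cdots+\omega^j\notin\mathbb R .
\]
So all points other than $\zeta_0$ and $\zeta_n$ are bounded away from the line through these two, on one side of it. This remains true if $\theta_n$ is lowered slightly, which multiplies all $\zeta_k$, $k\ge n$, by a factor close to $1$. Lemma \ref{lem-real} now gives a model with $X_0=X_n=0$ and all other $X_k>0$. The strategy $(\theta_0,1,\ldots,1,\theta_n,1,\ldots)$ is an equilibrium of this model, and its index is $3$ since $n\ge2$.
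\end{proof}

\subsection{Four or more states}

With a fourth state, $a$ need not be the Perron eigenvalue. Then $\re d$ can be negative, and the spiral can close up.

\begin{thm}\label{thm-four}
For every $m\ge4$ there is a nondegenerate $m$-state model with a continuum of equilibria, each having infinitely many mixing levels. For every $k$, all $m$-state models with parameters close enough to those of this model have at least $2^k$ equilibria with at least $2k$ mixing levels each.
\end{thm}

\begin{proof}
Let $m=4$. For $\eta\in[0,1/2]$, let $-L$ be the circulant generator with rate $1$ from $e$ to $e+1$ and rate $(1-\eta)/2$ from $e$ to $e+2$ (mod $4$). The eigenvalues of $L$ are $0$, $2$ and $2-\eta\pm\mathrm i$. In Lemma \ref{lem-real}, take $c_1=0$. Then \eqref{spiral} holds with $a=3q$ and $d=q(-\eta+\mathrm i)$, and we may choose $(c,z)\ne(0,0)$ freely. A level with joining probability $x$ has
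\[
1+\tau d=\omega(h):=1+h(-\eta+\mathrm i),\qquad h=\frac q{3q+x}.
\]

The argument of $\omega(h)$ increases strictly from $0$, and $40\arg\omega(1/5)\ge40\arctan(1/5)>2\pi$. So there is a unique $h_0=h_0(\eta)\in(0,1/5)$, continuous in $\eta$, with
\[
\arg\omega(1/4)+\arg\omega(1/5)+40\arg\omega(h_0)=2\pi .
\]
For $0<h\le1/4$, the number $|\omega(h)|^2=1-2h\eta+h^2(1+\eta^2)$ is greater than $1$ when $\eta=0$ and less than $1$ when $\eta=1/2$. Hence for some $\eta\in(0,1/2)$,
\[
\omega(1/4)\,\omega(1/5)\,\omega(h_0)^{40}=1 .
\]
Fix this $\eta$ and put $q=h_0/(1-3h_0)<1/2$. The probabilities $q$, $2q$ and $1$ then correspond to $h=1/4$, $1/5$ and $h_0$.

Let $\theta$ repeat the block $(q,2q,1,\ldots,1)$ of length $42$. Then $\zeta_n$ has period $42$. The edges $\zeta_{n-1}-\zeta_n=\tau_nd\,\zeta_n$ always turn in the same direction, through angles in $(0,\pi/2)$ whose sum over a period is $2\pi$. Therefore $\zeta_0,\ldots,\zeta_{41}$ are the successive vertices of a strictly convex polygon. Choose $c$ and $z$ so that $c+\re(z\zeta)$ vanishes on the edge $[\zeta_0,\zeta_1]$ and is positive at the other vertices. Then $U_n=0$ at all mixing levels and $U_n>0$ at all joining levels, so $\theta$ is an equilibrium.

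At the first level $n$ of any block, \eqref{res} shows that both $q$ and $2q$ are zeros of $\psi_n$. Exchanging them keeps $U_n=U_{n+1}=0$. It changes no later value of $U$, because the matrices $T(x)$ commute. The order can thus be chosen independently in every block, which gives a continuum of equilibria.

For $m>4$, replace one state by $m-3$ copies with the same $\lambda_e$, $\mu_e$ and outgoing rates, and share its incoming rates equally among them. This leaves every $U_n$ unchanged.

Finally, at the start of a block, $\psi_n$ is a nonzero rational function that vanishes at infinity and has at most three poles, all simple. Its two zeros $q$ and $2q$ are therefore simple. By induction over the first $k$ blocks, two nearby zeros and the strict inequalities at the joining levels persist under small changes of the parameters. By \eqref{pair}, the two zeros can be used in either order in each block. Each of the resulting $2^k$ initial segments extends to an equilibrium by Theorem \ref{thm-tree}(i).
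\end{proof}

\section{Summary and conclusions}

We have described all symmetric equilibria of the almost observable clearing system in a finite Markovian environment. Table 2 collects the sharp bounds on their index.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Environment & $m=2$ & $m=3$ & $m\ge4$\\ \hline
Reversible & $1$ & $2$ & $m-1$\\
Arbitrary & $1$ & $3$ & $\infty$\\ \hline
\end{tabular}

\smallskip
Table 2: Largest index of an equilibrium of a nondegenerate model
\end{center}

For $R/C\ne V^*$, Theorem \ref{thm-tree} gives a finite algorithm that lists every equilibrium. It requires only matrix operations and the real roots of polynomials of degree at most $m-1$.
\begin{enumerate}
\item Find the first $H\ge0$ for which all entries of $P^{H+1}u$ have the same strict sign.
\item Starting from the empty sequence, extend each segment $(\theta_0,\ldots,\theta_{n-1})$ with $n<H$ by every element of $\mathcal B_n$. Output a segment, and stop extending it, when it ends in $0$.
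\item Complete each remaining segment by $1,1,\ldots$ if the sign in step 1 is positive, and by $0$ if it is negative. Output the results.
\end{enumerate}

We close with a comment on social optimization. The last section of the arXiv version of Economou and Manou (2013) states, without proof, that equilibrium and socially optimal strategies coincide in Case B. This fails whenever the equilibrium in that case is mixed. By Proposition \ref{prop-stat}, the social benefit per unit time under $\lfloor0,x\rfloor$ is
\[
\sum_n\theta_np_n\Lambda u=\pi\Lambda u-(1-x)F(0,x).
\]
It equals $\pi\Lambda u$ at the equilibrium value $x_0$, and it is strictly larger for $x_0<x<1$, where $F(0,x)<0$. A customer who joins an empty station delays nobody, but does improve the information of those who come later.

\section{Bibliography}

\begin{enumerate}
\item Avrachenkov, K. and Yechiali, U. (2026) Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.
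\item Debo, L. and Veeraraghavan, S. (2014) Equilibrium in queues under unknown service times and service value. \textit{Operations Research} \textbf{62}, 38--57.
\item Economou, A. and Manou, A. (2013) Equilibrium balking strategies for a clearing queueing system in alternating environment. \textit{Annals of Operations Research} \textbf{208}, 489--514. arXiv:1112.5555.
\item Gale, D. (1963) Neighborly and cyclic polytopes. \textit{Proceedings of Symposia in Pure Mathematics} \textbf{7}, 225--232.
\item Hassin, R. (2016) \textit{Rational Queueing.} CRC Press, Boca Raton.
\item Hassin, R. and Haviv, M. (2003) \textit{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems.} Kluwer, Boston.
\item Karlin, S. (1968) \textit{Total Positivity, Vol. I.} Stanford University Press, Stanford.
\item Karlin, S. and Studden, W.J. (1966) \textit{Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.
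\item Kerner, Y. (2011) Equilibrium joining probabilities for an M/G/1 queue. \textit{Games and Economic Behavior} \textbf{71}, 521--526.
\item Manou, A., Economou, A. and Karaesmen, F. (2014) Strategic customers in a transportation station: When is it optimal to wait? \textit{Operations Research} \textbf{62}, 910--925.
\item Naor, P. (1969) The regulation of queue size by levying tolls. \textit{Econometrica} \textbf{37}, 15--24.
\item P\'olya, G. and Szeg\H o, G. (1976) \textit{Problems and Theorems in Analysis II.} Springer, Berlin.
\item Stidham, S.Jr. (1974) Stochastic clearing systems. \textit{Stochastic Processes and their Applications} \textbf{2}, 85--113.
\end{enumerate}

\end{document}
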